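# How Many Rounds of Pairwise Preferences Do We Need to Rank a Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a ranking of $n$ items when only pairs joined in a known graph can be compared, and items of consecutive rank are promised to be joined. On the complete graph, $O(n\log n)$ comparisons suffice even if they must be submitted in $O(\log n)$ rounds. Recent work shows that $O(n\log n)$ comparisons suffice on *every* graph if they may be chosen one at a time. We prove that such algorithms cannot be parallelized. For every $r\le n^{1/7}$ there is a graph on which any randomized $r$-round learner needs $\tilde\Omega(n^{4/3}/r^{7/3})$ comparisons. A learner with a nearly linear number of comparisons therefore needs $n^{1/7-o(1)}$ rounds, exponentially more than on the complete graph. On graphs of degree up to about $n^{1/3}$, a learner with polylogarithmically many rounds can in the worst case do no better, up to logarithmic factors, than comparing every edge. We also give an algorithm, *Star-Rank*, that ranks every graph with $n^{3/2+\varepsilon}$ comparisons in $O(1/\varepsilon)$ rounds.

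## 1 Introduction

Pairwise preferences are usually collected in batches: a survey is sent out, a round of matches is played, or a set of experiments is run in parallel. The cost of ranking thus has two parts, the number of preferences and the number of batches.

For $n$ freely comparable items the extremes are classical. Exact recovery takes $\Theta(n\log n)$ adaptively chosen comparisons, and $\Theta(n^2)$ comparisons chosen in advance. Saha, Shivanna and Bhattacharyya (2019) start from this gap and ask how a graph on the items changes the number of preferences needed. We ask how a graph changes the amount of *adaptivity* needed to cross the gap.

**Table 1: Comparisons needed for exact recovery.**

| Reference | Graph | Rounds | Comparisons |
|---|---|---|---|
| Alon, Azar and Vishkin (1986); Alon and Azar (1988) | Complete | Fixed $r$ | $\Theta(n^{1+1/r})$ |
| Ajtai, Komlós and Szemerédi (1983) | Complete | $O(\log n)$ | $O(n\log n)$ |
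| Huang, Kannan and Khanna (2011) | Any | Unrestricted | $\tilde O(n^{3/2})$ |
| Behnezhad and Ferrante (2026a) | Any | Unrestricted | $\tilde O(n^{4/3})$ |
| Khanna, Putterman and Song (2026) | Any | Unrestricted | $O(n\log^4n)$ |
| Daliri and Mackey (2026); Behnezhad and Ferrante (2026b) | Any | Unrestricted | $O(n\log n)$ |
| **This paper** | Worst case | $r\le n^{1/7}$ | $\tilde\Omega(n^{4/3}/r^{7/3})$ |
| **This paper** | Any | $2q+2$ | $\tilde O(n^{3/2+1/q})$ |

**Related Work.** The parallel comparison model is due to Valiant (1975). On the complete graph, a few rounds already give nearly the full benefit of adaptivity. Ranking with comparisons restricted to a graph, called *generalized sorting*, was introduced by Huang et al. (2011). Lu et al. (2021) studied it with predictions, and Kuszmaul and Narayanan (2021) obtained $\tilde O(\sqrt{n|E|})$ comparisons on a graph with edge set $E$. The 2026 results in Table 1 settle the sequential problem: forbidden pairs cost at most a constant factor. We know of no earlier lower bound for randomized learners with few rounds beyond those inherited from the complete graph.

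**Problem Setting.** In Saha et al. (2019) the graph records similarity, arbitrary pairs are sampled, and the goal is approximate recovery. Here the graph specifies which comparisons are available, and the goal is exact recovery. Our question is whether forbidden pairs remain harmless when comparisons must be made in few rounds.

**Our Contributions.** They do not.

- *A polynomial lower bound.* On some graphs of maximum degree $d$, every $r$-round learner needs $\tilde\Omega(nd/r^2)$ comparisons, for $d$ up to about $(n/r)^{1/3}$ (Thm. 7). This is our main result. It holds for randomized learners with unlimited computation.
- *An exponential separation.* With $n$ comparisons per round, the complete graph can be ranked in $O(\log n)$ rounds, whereas some graphs need $\tilde\Omega(n^{1/10})$ rounds (Cor. 8).
- *A few-round algorithm.* A constant number of rounds suffices for $n^{3/2+\varepsilon}$ comparisons on every graph (Thm. 2). For unrestricted degree, we do not close the gap between the exponents $4/3$ and $3/2$.

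The lower bound is a form of pointer chasing (Nisan and Wigderson 1993). The difficulty is to embed it in a *Hamiltonian path* whose other edges reveal nothing. We borrow secret sharing against probing from Ishai, Sahai and Wagner (2003), and the device of guessing a few leaked bits from Borodin and Cook (1982). Our two alternating teams resemble the leakage-resilient construction of Dziembowski and Pietrzak (2008). The algorithm uses sampling in the style of Clarkson (1995), Occam's razor (Blumer et al. 1987), and search along chains as in Daskalakis et al. (2011).

## 2 Preliminaries and Problem Statement

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The *star* of a vertex is the set of edges at it.

**Switching Networks.** A network consists of *lines* running from left to right and of *switches*, each acting on two lines. A switch is set either straight or crossed. The switches cut the lines into segments called *wires*. Once they are set, a *route* leaves the left end of each line, and the routes partition the wires. If $s$ is a power of two, some network on $s$ lines with $\frac s2(2\log s-1)$ switches realizes every permutation (Beneš 1964).

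### 2.1 Problem Statement

Let $G=(V,E)$ have $n$ vertices. A ranking $\pi:V\to[n]$ is *admissible* if items of consecutive rank are adjacent. The learner knows $G$, and an admissible $\pi$ is hidden. Querying an edge returns its orientation, from the earlier item to the later one. The orientations of all edges determine $\pi$.

### 2.2 Learner's Objective: Exact Recovery in Few Rounds

In each of $r$ rounds, the learner submits a set of edges and then receives their orientations. Let $Q_r(G)$ be the least $Q$ for which a randomized $r$-round learner with at most $Q$ queries recovers every admissible $\pi$ with probability at least $2/3$. Let $Q_r(n)$ be the maximum over graphs with $n$ vertices. Counting expected queries changes these quantities by at most a constant factor, with a slight change in the success probability.

## 3 Star-Rank: A Few-Round Ranking Algorithm

Fix an integer $1\le q\le\log n$. Put $\gamma=\lceil n^{1/q}\rceil$ and $M=\gamma n^{3/2}\log n$. The learner maintains a set $E'$ of undecided edges, initially $E$. In this section, neighbours and stars refer to $E'$, and $D=|E'|/(3\gamma n)$.

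A *hypothesis* is a sequence $F=(f_1,\dots,f_\ell)$ of distinct vertices, listed in a conjectured order. For a vertex $v$:

- $L(v)$ is the largest $i$ such that $f_i$ is an earlier neighbour of $v$, or $0$ if there is none;
- $U(v)$ is the smallest $i$ such that $f_i$ is a later neighbour of $v$, or $\ell+1$ if there is none.

Give a vertex $u$ a *position* $\theta\in\{\frac12,1,\frac32,\dots,\ell+\frac12\}$. This position predicts that a neighbour $v$ is later than $u$ if $L(v)\ge\theta$, and earlier than $u$ if $U(v)\le\theta$. It is *narrow* if at most $D$ neighbours receive no prediction. We say that $u$ *fits* $F$ if it has a narrow position whose predictions are all true.

**Lemma 1 (Short Hypotheses).** *Every $S\subseteq V$ contains a hypothesis of length at most $\ell_0=\lceil4n/D\rceil(\lfloor\log n\rfloor+1)$ that every vertex of $S$ fits.*

**Step 1. Orient almost everything.** While $|E'|>M$, perform the following round.

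1. Put each vertex in $S$ independently with probability $M/|E'|$, and query its star. Independently, query each edge of $E'$ with probability $\min\{1,5\ln n/D\}$. Call the latter edges the *test sample*.
2. Using only the stars, take the first hypothesis in $S$ of length at most $\ell_0$ that all of $S$ fits.
3. For each $u$, let $\theta^-\le\theta^+$ be its extreme narrow positions among those that agree with the test sample. Declare a neighbour $v$ later if $L(v)\ge\theta^+$, and earlier if $U(v)\le\theta^-$. If $u$ has no such position, declare its edges arbitrarily.
4. Remove all declared edges from $E'$, resolving conflicting declarations arbitrarily.

Then query the remaining edges of $E'$.

**Step 2. Find long chains.** In the resulting orientation, take a largest set of arcs with all in-degrees and out-degrees at most one. Query these arcs. The confirmed ones partition $V$ into increasing paths, which we call chains.

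**Step 3. Search.** For every vertex and every chain, locate the vertex among its $G$-neighbours on that chain by $\gamma$-ary search. This orients every edge correctly.

### 3.1 Sample Complexity of Star-Rank

**Theorem 2 (Upper Bound).** *For $1\le q\le\log n$,*
$$Q_{2q+2}(n)=O\big(q^2n^{3/2+1/q}\log n\big).$$
*In particular, $O(\log n)$ rounds suffice for $O(n^{3/2}\log^3n)$ comparisons.*

**Remark 1.** The theorem bounds comparisons and rounds only. The hypothesis in Step 1 is found by exhaustive search.

## 4 Choice of the Graph

Consider a complete bipartite graph between sets $A$ and $B$ of size $s$, in which every edge but one points from $A$ to $B$. Finding the exception takes about $s^2$ queries, or $s$ queries if one of its ends is known. We link many such searches together.

An exceptional vertex would normally be betrayed by its other edges. We prevent this by visiting $s$ parallel paths in first-in, first-out order. That order is secret, and it is repeatedly renewed by a switching network whose switches are hidden in the same way.

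Put $\rho=r+1$. Let $s\ge5000\rho$ be a power of two, let $g$ be a positive integer, and set
$$\kappa=\lceil3\log n\rceil,\qquad z=20\kappa\log s,\qquad R=\frac{z(s-1)}2,\qquad m=gR,\qquad T=4\rho .$$
We assume that
$$40\rho ms^2z\le n. \tag{1}$$

### 4.1 Shufflers

A *share gadget* on lines $x,y$ has two private lines $u,v$ and five switches, acting in order on
$$(x,u),\quad(y,v),\quad(x,v),\quad(y,u),\quad(u,v).$$
It is controlled by one bit, its *share*. All five switches are crossed if the share is $1$, and straight otherwise. The routes starting on $u$ and $v$ are *dummy routes*.

**Lemma 3 (Share Gadget).** *The gadget exchanges $x$ and $y$ exactly when its share is $1$. Each dummy route ends on the line where it began. Every switch carries a dummy route, and the share determines which dummy route, if any, uses each of its wires.*

A *gate* is a series of $\kappa$ share gadgets on the same two lines. It exchanges the lines when its *value*, the XOR of its shares, is $1$.

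A *shuffler* is a Beneš network on $s$ lines with gates in place of switches, padded to exactly $2(s-1)\log s$ gates. It contains $R$ switches. For each permutation, fix gate values that realize it.

### 4.2 Tracks and Keys

There are two *teams*, numbered $0$ and $1$. Each team has $m$ *banks*, and each bank has two *tracks*. The ranking consists of phases $e=1,\dots,T$. In phase $e$, team $e\bmod2$ *serves* and the other team *shuffles*. Put $w(t,e)=z+2$ if track $t$ serves in phase $e$. Otherwise, including for $e\notin[T]$, put $w(t,e)=1$.

Track $t$ has *staircases* $0,1,\dots,T$. Staircase $e$ consists of $s$ disjoint paths of equal length, its *lanes*. A *layer* consists of the vertices at one position on all lanes. The layers form consecutive blocks
$$B_1,A_1,B_2,A_2,\dots,B_s,A_s .$$
The blocks $A_1$ and $B_s$ are empty. Every other $B_j$ has $w(t,e)$ layers, and every other $A_j$ has $w(t,e+1)$ layers.

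If $t$ serves in phase $e$, join the end of each lane of staircase $e-1$ to the start of the same lane of staircase $e$. If $t$ shuffles, place a shuffler between the two staircases. Its wires are vertices of $G$, and the first and last wires of its $s$ main lines are joined to the corresponding lanes.

For $0\le e\le T+1$ with the parity of its team, track $t$ has a *key* $\sigma_{t,e}$, a permutation of $[s]$ fixing $1$ and $s$. Keys with $e\le1$ or $e\ge T$ are the identity. The others are independent and uniform. Staircases $e-1$ and $e$ use the key $\sigma_{t,e}$.

The shuffler of track $t$ in phase $e$ realizes $\sigma_{t,e+1}\circ\sigma_{t,e-1}^{-1}$. Independently for each gate, the shares are uniform subject to having the required XOR.

In a staircase with key $\sigma$, split lane $\sigma(j)$ between $B_j$ and $A_j$ into a *front* and a *rear*. Delete the fronts in staircase $0$ and the rears in staircase $T$. These are fixed sets of vertices. The $j$-th *strand* of a track in phase $e$ consists of the $j$-th rear in staircase $e-1$, then the joining edge or route, then the $j$-th front in staircase $e$.

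### 4.3 Hidden Edges and Hidden Switches

For $j\in[s-1]$, *pause $j$* of track $t$ in phase $e$ connects strands $j$ and $j+1$. Write $w=w(t,e)$. The pause uses

- the layers $B^0,\dots,B^{w-1}$ of block $B_j$ in staircase $e$;
- the layers $A^0,\dots,A^{w-1}$ of block $A_{j+1}$ in staircase $e-1$.

The vertex $b^i\in B^i$ on strand $j$ and the vertex $a^i\in A^i$ on strand $j+1$ are *special*. For each $i$, join $B^i$ completely to $A^i$. If $t$ serves, also add a vertex $o$ joined to all of $A^0$, and a vertex $p$ joined to all of $B^{z+1}$.

The pairs $(j,i)\in[s-1]\times[z]$ are *slots*. There are $2R$ of them. Divide the $2m$ tracks of each team among the slots, $g$ to a slot, once and for all. In each phase, the shufflers of a slot have $gR=m$ switches. Assign these bijectively to the $m$ serving banks, their *hosts*. Lemma 6 will fix the assignments.

Bank $\{t,t'\}$ hosts a switch in slot $(j,i)$ using the layers $B^i_t,B^i_{t'},A^i_t,A^i_{t'}$ of its two pauses $j$:

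- Join the first input wire to all of $B^i_t$, and the second to all of $B^i_{t'}$.
- Join the first output wire to all of $A^i_t$, and the second to all of $A^i_{t'}$.
- Join $B^i_t\cup B^i_{t'}$ completely to $A^i_t\cup A^i_{t'}$.

A route passes the switch by visiting its input wire, the corresponding special $b^i$, the special $a^i$ of its output, and its output wire.

Edges of these complete bipartite graphs between $B$-layers and $A$-layers, in pauses or switches, are called *dense*.

### 4.4 The Ranking

*Run $j$* is strand $j$ without $a^0,\dots,a^{w-2}$ of pause $j-1$ and without $b^1,\dots,b^{w-1}$ of pause $j$. Thus, in pause $j$, run $j$ ends at $b^0$ and run $j+1$ starts at $a^{w-1}$.

The ranking visits the phases in order. Within a phase, for $j=1,\dots,s$:

1. For each serving track, in a fixed order, visit $p,b^{z+1}$ of pause $j-1$ (if $j>1$), then run $j$, then $a^0,o$ of pause $j$ (if $j<s$). This is one *piece*.
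2. If $j<s$, take the slots $(j,1),\dots,(j,z)$ in turn. For each shuffling track of the slot, visit its dummy routes in a fixed order, each as one piece. Then visit its runs $1,\dots,s$ as one piece.

The ends of each piece are fixed vertices, by Lemma 3 and because the keys fix $1$ and $s$. Join consecutive pieces by an edge, and append a path to bring the number of vertices to $n$. This defines a graph $G$ that does not depend on the keys or shares, and a random ranking $\pi$.

Call a dense edge a *hit* if both its ends are special.

**Lemma 4 (What Comparisons Reveal).** *Before padding, $G$ has at most $n$ vertices. Its maximum degree is at most $3s$, and $\pi$ is admissible. Moreover:*

1. *An edge that is not dense has the same orientation for all keys and shares.*
2. *A dense edge that is not a hit points from its $A$-end to its $B$-end.*
3. *A hit outside the switches points from its $B$-end to its $A$-end. The orientation of a hit in a switch is determined by the share controlling that switch.*

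## 5 Lower Bound with Few Rounds

The learner can find a hit by exhaustive search, and can then move to neighbouring pauses and phases cheaply, one step per round. Hits in switches reveal shares, which might reveal keys and lead to further hits. We choose the hosts so that this cannot cascade. Put
$$H=\Big\lfloor\frac{ms}{20000\rho}\Big\rfloor\ge\frac m8 .$$

**Definition 5.** Let $X$ be a list of at most $H$ pairs $(\beta,j')$, where $\beta$ is a bank and $j'\in[s-1]$. An entry is *near* $j$ if $|j-j'|\le\rho$.

- An index $j\in[s-1]$ is *crowded* if $j\le\rho$, or $j\ge s-\rho$, or at least $m/20$ entries are near $j$.
- A bank is *lost* if it occurs at least $s/(16\rho)$ times in $X$, or one of its tracks belongs to a slot $(j,i)$ with $j$ crowded.
- $W_j(X)$ consists of the lost banks and the banks of the first $\lfloor m/20\rfloor$ entries near $j$ (all such entries, if there are fewer).
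- A gate in a slot $(j,i)$ is *covered* if each of its share gadgets has a switch hosted in $W_j(X)$.

**Lemma 6 (Choice of Hosts).** *For every such list, at most $m/20$ banks are lost. The hosts can be chosen so that every such list covers at most $H$ gates, over all phases together.*

**Theorem 7 (Round–Comparison Tradeoff).** *There is an absolute constant $c>0$ with the following property. Let $n,d,r$ be positive integers with*
$$n\ge2,\qquad r\le cd,\qquad rd^3\log^4n\le cn .$$
*There are a graph with $n$ vertices and maximum degree at most $d$, and a distribution on its admissible rankings, such that every randomized $r$-round learner making at most*
$$\frac{c\,nd}{r^2\log^2n}$$
*queries recovers the ranking with probability at most $2^{-d}$.*

### 5.1 Sample Complexity of Ranking in Rounds

**Corollary 8 (Cost of Parallel Ranking).** *For large $n$ and $r\le n^{1/7}$,*
$$Q_r(n)=\Omega\!\left(\frac{n^{4/3}}{r^{7/3}\log^{10/3}n}\right).$$
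*Furthermore, in the worst case over graphs:*

*(a) A learner with $n^{1+o(1)}$ comparisons needs $n^{1/7-o(1)}$ rounds.*

*(b) A learner with $n$ comparisons per round needs $\Omega(n^{1/10}/\log n)$ rounds.*

*(c) If $r$ is polylogarithmic and $d$ satisfies the conditions of Thm. 7, ranking graphs of maximum degree $d$ takes $\tilde\Theta(nd)$ comparisons.*

**Remark 2.** Every edge of our graph joins items at most two phases apart, so their ranks differ by $O(n/r)$. As $r$ grows, the hard instances therefore also have the kind of locality considered by Saha et al. (2019): neighbours are close in rank.

## 6 Conclusion and Future Works

Forbidden comparisons do not change the order of the sequential complexity of ranking, but they raise its parallel time from logarithmic to polynomial. For a number of rounds that tends to infinity but is $n^{o(1)}$, we place the worst-case number of comparisons between $n^{4/3-o(1)}$ and $n^{3/2+o(1)}$. The exact exponent remains open, as does the number of rounds needed for nearly linear cost. Our lower bound concerns exact recovery. It would be interesting to know how much adaptivity is needed merely to make the normalized Kendall's tau loss vanish.

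## References

- Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* 3.
- Alon, N., and Azar, Y. (1988). The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.* 17.
- Alon, N., Azar, Y., and Vishkin, U. (1986). Tight complexity bounds for parallel comparison sorting. *FOCS*.
- Behnezhad, S., and Ferrante, S. (2026a). Generalized sorting via four-cycles. arXiv:2611.06745.
- Behnezhad, S., and Ferrante, S. (2026b). Optimal generalized sorting in polynomial time. arXiv:2612.27929.
- Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell Syst. Tech. J.* 43.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Inf. Process. Lett.* 24.
- Borodin, A., and Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11.
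- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Daliri, M., and Mackey, L. (2026). Optimal generalized sorting. arXiv:2612.06291.
- Daskalakis, C., Karp, R., Mossel, E., Riesenfeld, S., and Verbin, E. (2011). Sorting and selection in posets. *SIAM J. Comput.* 40.
- Dziembowski, S., and Pietrzak, K. (2008). Leakage-resilient cryptography. *FOCS*.
- Huang, Z., Kannan, S., and Khanna, S. (2011). Algorithms for the generalized sorting problem. *FOCS*.
- Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.
- Khanna, Putterman, and Song (2026). Result as reported by Daliri and Mackey (2026) and Behnezhad and Ferrante (2026b).
- Kuszmaul, W., and Narayanan, S. (2021). Stochastic and worst-case generalized sorting revisited. *FOCS*. arXiv:2111.07222.
- Lu, P., Ren, X., Sun, E., and Zhang, Y. (2021). Generalized sorting with predictions. *SOSA*. arXiv:2011.00172.
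- Nisan, N., and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Saha, A., Shivanna, R., and Bhattacharyya, C. (2019). How many pairwise preferences do we need to rank a graph consistently? *AAAI*. arXiv:1811.02161.
- Valiant, L. (1975). Parallelism in comparison problems. *SIAM J. Comput.* 4.

## A Appendix for Section 3

### A.1 Proof of Lemma 1

List $F$ in its true order. Give $u$ its true position, which is $i$ if $u=f_i$ and the appropriate half-integer otherwise. All predictions are then true. A neighbour $v$ of $u$ receives no prediction exactly when no neighbour of $v$ in $F$ equals $u$ or lies between $u$ and $v$. Enlarging $F$ can only remove such pairs $(u,v)$.

Let $S'\subseteq S$ be the set of vertices whose true position is not yet narrow. Add $h=\lceil4n/D\rceil$ independent uniform elements of $S'$ to $F$. Fix $v$ and one side of $v$ in the ranking. The $i$-th nearest neighbour $u\in S'$ on that side makes no prediction about $v$ with probability at most $(1-i/|S'|)^h$. These probabilities sum to at most $|S'|/h$.

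The expected number of such pairs is therefore at most $2n|S'|/h\le D|S'|/2$, so some choice halves $S'$. After $\lfloor\log n\rfloor+1$ repetitions, $S'$ is empty. ∎

### A.2 Proof of Theorem 2

Consider one round of Step 1, conditional on the past, and put $\eta=M/|E'|$.

**Few vertices fail to fit.** There are at most $(n+1)^{\ell_0}$ hypotheses in $V$. Which vertices fit a given one does not depend on $S$. If more than
$$k_0=\frac{(\ell_0+2)\ln(n+1)}\eta=O\!\left(\frac{n\log^2n}{D}\cdot\frac{|E'|}M\right)=O(\sqrt n\log n)$$
vertices fail to fit it, then $S$ misses them all with probability at most $(n+1)^{-\ell_0-2}$. So, with probability $1-O(n^{-2})$, at most $k_0$ vertices fail to fit the chosen hypothesis.

If $u$ fits, its correct narrow position lies in $[\theta^-,\theta^+]$. Hence all declarations made by $u$ are true.

**Few edges remain.** Suppose $u$ makes no declaration about $v$. Then either $v$ receives no prediction from one of $\theta^-,\theta^+$, or
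$$L(v)\ge\theta^-\quad\text{and}\quad U(v)\le\theta^+ .$$
The first case accounts for at most $2D$ neighbours. In the second case the two positions make opposite predictions, so $uv$ is not in the test sample.

The test sample is independent of $F$, and it misses a given set of more than $D$ edges with probability at most $n^{-5}$. Take a union bound over $u$ and pairs of positions. With probability $1-O(n^{-2})$, at most $3D$ edges remain at each vertex, and $|E'|$ falls by a factor of at least $\gamma$.

With probability $1-O(q/n^2)$, the loop thus ends within $q$ rounds, each using $O(M)$ expected queries. All wrongly oriented edges then meet a set $Z$ of size at most $k=qk_0$.

**Chains.** At least $n-1-2k$ arcs of the true Hamiltonian path avoid $Z$, so Step 2 selects at least that many arcs. At most $2k$ selected arcs meet $Z$. Hence at least $n-1-4k$ are confirmed, and there are at most $4k+1$ chains.

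Step 3 takes $q$ rounds and $O(q\gamma nk)$ queries. The total is $2q+2$ rounds and $O(q^2M)$ expected queries. Stop the learner if it exceeds the round limit or a large constant multiple of this budget. Markov's inequality gives success probability at least $2/3$ for large $n$, and bounded $n$ is trivial. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 3

Name the routes entering on $(x,y,u,v)$ by $(X,Y,U,V)$. If the share is $0$, no route changes line, and the pairs that meet are $XU,YV,XV,YU,UV$. If it is $1$, the lines carry successively
$$(U,Y,X,V),\ (U,V,X,Y),\ (Y,V,X,U),\ (Y,X,V,U),\ (Y,X,U,V),$$
and the pairs that meet are $XU,YV,UY,VX,VU$. ∎

### B.2 Proof of Lemma 4

**Size.** A staircase has at most $s^2(z+3)$ vertices. In one phase, a track has at most $3R\le2zs$ further vertices. There are $4m$ tracks, each with $T+1\le5\rho$ staircases. The total is at most $40\rho ms^2z$, which is at most $n$ by (1). Every degree is at most $2s+5\le3s$.

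**Admissibility.** Every vertex of a lane belongs to exactly one front or rear. It is visited either in the corresponding run or as a special vertex of a serving pause. In such a pause, $a^0$ and $b^{z+1}$ are visited in item 1 of Sec. 4.4. For $i\in[z]$, the vertices $a^i,b^i$ of the two tracks are visited once each, by the two routes through the hosted switch. The routes partition the wires, and each $o$ and $p$ is visited once. Consecutive vertices are adjacent by construction.

**The interval of a pause.** Let $I$ be the interval of the ranking from $b^0$ to $a^{w-1}$ in pause $j$ of a track in phase $e$. It contains all special vertices of the pause. If the track serves, it also contains $o$, $p$ and all the slots $(j,i)$. We claim:

$$\text{non-special vertices of the }A^i\text{ precede }I,\ \text{ and non-special vertices of the }B^i\text{ follow }I.\tag{2}$$

Consider a vertex of block $A_{j+1}$ in staircase $e-1$, on the lane of strand $j'$. If $j'>j+1$, it lies in a front and was visited in phase $e-1$. If $j'\le j$, it lies in run $j'$ and precedes $b^0$.

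Now consider a vertex of block $B_j$ in staircase $e$, on the lane of strand $j'$. If $j'<j$, it lies in a rear and is visited in phase $e+1$. If $j'>j$, it lies in run $j'$ and follows $a^{w-1}$. This proves (2).

**Orientations.** Each front and each rear is visited from left to right, and the front of a lane precedes its rear. So lane edges always point to the right. The edges joining a staircase to the next staircase or to a shuffler are always traversed in the same direction. The same holds for edges between pieces and for the padding path.

By (2), the edges between a $B$-layer and its input wire or its vertex $p$ all point into the layer. The edges between an $A$-layer and its output wire or its vertex $o$ all point out of the layer. This proves item 1.

Item 2 follows from (2). For a switch, note that all four of its special vertices lie in the intervals of both hosting pauses.

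A hit outside the switches joins consecutive vertices $b,a$. In a switch, a hit whose ends lie on the same route points from $b$ to $a$. Otherwise its orientation is the order of the two routes. Dummy routes precede the other routes of their shuffler and have a fixed order among themselves. By Lemma 3, the share therefore determines the orientation. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 6

Each entry is near at most $2\rho+1\le3\rho$ indices. So at most $2\rho+60\rho H/m$ indices are crowded. Over both teams, $4m/(s-1)\le8m/s$ tracks belong to slots with a given first index. The number of lost banks is therefore at most
$$\frac{16\rho H}s+\frac{8m}s\Big(2\rho+\frac{60\rho H}m\Big)=\frac{496\rho H}s+\frac{16\rho m}s\le\frac m{20}.$$
In particular, $|W_j(X)|\le m/10$. These sets do not depend on the hosts.

Choose the host bijections uniformly and independently for all slots and phases. Fix $X$ and $H+1$ gates, and select one switch in each of their share gadgets. Hosts within a slot are sampled without replacement, so all selected switches are hosted in their respective sets $W_j(X)$ with probability at most $10^{-\kappa(H+1)}$. There are $5^{\kappa(H+1)}$ selections. Hence all the gates are covered with probability at most $2^{-\kappa(H+1)}\le n^{-3(H+1)}$.

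By (1), there are at most $n^H$ lists and at most $n$ gates. The union bound is at most $n^{2H+1-3(H+1)}<1$. ∎

### C.2 Proof of Theorem 7

**Parameters.** Let $s$ be the largest power of two not exceeding $d/3$, and let $g$ be the largest integer satisfying (1). For small enough $c$, the hypotheses give $s\ge5000\rho$ and $g\ge1$. Maximality of $g$ gives $m\ge n/(80\rho s^2z)$, so
$$Q_0:=\frac{Hs^2}{100}=\Omega\!\left(\frac{nd}{r^2\log^2n}\right).$$
Also $H\ge m/8\ge d$. Choose the hosts by Lemma 6. We show that a learner with at most $Q_0$ queries succeeds with probability at most $2^{-H}$. By fixing its randomness, we may assume it is deterministic.

Give the learner one extra round, numbered $\rho$. For each bank serving in phase $2\rho$, take one of its tracks. For every pause of that track in that phase, the learner queries the edge between the first vertex of $B^0$ and the last vertex of $A^0$ *according to its output*. If the output is correct, all these queries are hits, by (2). The total number of queries is at most $Q_0+ms\le2Q_0$.

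**Bookkeeping.** A dense edge in pause $j$ of bank $\beta$ and phase $e$ is a hit exactly when two equations
$$\sigma_{t,e_1}(j)=x,\qquad\sigma_{t',e_2}(j+1)=y\tag{3}$$
hold. Here $t,t'$ are tracks of $\beta$, possibly equal, and $x,y$ are the lanes of the two ends. The pair $(e_1,e_2)$ is $(e,e)$ if $\beta$ serves, and $(e+1,e-1)$ if it shuffles.

We maintain a list $X$, initially empty, and a set $K$ of *cells* $(\beta,j)$. Putting a cell in $K$ reveals $\sigma_{t,e}(j)$ for both tracks of $\beta$ and all $e$. Initially $K$ contains the cells with $j\in\{1,s\}$ and all cells of lost banks. Call an index $e$ *public in round $i$* if $e\le2i-1$ or $e\ge T-2i+2$. The keys with indices public in round $1$ are the identity.

Once the queries of round $i$ have been submitted, proceed as follows.

1. Examine the queries in a fixed order. A dense query is *fresh* if neither $(\beta,j)$ nor $(\beta,j+1)$ is in $K$, and neither $e_1$ nor $e_2$ is public. A fresh hit is a *break-in*. At a break-in, append $(\beta,j)$ to $X$, add both cells to $K$, and add all cells of newly lost banks. Stop if $|X|=H$.
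2. For each $(\beta,j)\in K$, add the cells $(\beta,j\pm1)$ that exist. Reveal all keys whose indices are public in round $i+1$.
3. Answer the queries by Lemma 4, looking up a share only for a hit in a switch.

After step 2, both key values in (3) are revealed for every query that was not fresh. So the revealed values and the identities of the break-ins determine which queries are hits.

We generate the shares when they are first looked up. A share that is not the last unseen share of its gate is the next bit of a string of fair coins, independent of the keys. The last share is computed from the others and the value of the gate. This gives the correct joint law of keys and answers. Fix the string of coins.

If the last share of a gate is needed before both keys of its shuffler have been fully revealed, we say that a *leak* occurs.

**Claim 1.** *During step 1 of any round, a bank $\beta$ that is not lost has at most $s/4$ cells in $K$. If $(\beta,j)$ or $(\beta,j+1)$ is among them, then $j\le\rho$, or $j\ge s-\rho$, or $\beta$ has an entry near $j$.*

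Step 2 has been performed at most $\rho-1$ times. So the indices of the cells of $\beta$ in $K$ lie in $[1,\rho]$, in $[s-\rho+1,s]$, and in the intervals $[j'-\rho+1,j'+\rho]$ for $(\beta,j')\in X$. Their number is at most $2\rho+2\rho\cdot s/(16\rho)\le s/4$. The second assertion follows from the same intervals.

**Claim 2.** *There are at most $H$ leaks.*

Suppose a gate in phase $e$, in a slot with first index $j$, leaks in round $i$. The bank of its shuffler is not lost, since otherwise its keys would be revealed. Thus $j$ has not been crowded so far. Nor has $e$ been public in any round up to $i$, since otherwise the keys with indices $e\pm1$ would be revealed by now.

Each share of the gate was looked up because of a hit in a switch, hosted by some bank $\beta$, with $e_1=e_2=e$. Immediately after that query was examined, $(\beta,j)$ or $(\beta,j+1)$ was in $K$. By Claim 1, $\beta$ was lost or had an entry near $j$. Since $j$ is not crowded, any such entry is among the first $\lfloor m/20\rfloor$ near $j$. Hence $\beta\in W_j(X)$ for the final list $X$, and that list covers the gate. A gate leaks at most once, so Lemma 6 proves the claim.

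**Claim 3.** *If all queries of the extra round are hits, there are $H$ break-ins.*

Suppose not, and consider the end of step 1 of round $\rho$. By Lemma 6, some bank serving in phase $2\rho$ is not lost. The index $2\rho$ is not public in round $\rho$. So, for every $j$, the hit in pause $j$ of this bank implies that one of its cells $j,j+1$ is in $K$. This gives at least $(s-1)/2$ cells, contradicting Claim 1.

**Claim 4.** *The probability of $H$ break-ins is at most $2^{-H}$.*

Fix a set $P$ of $H$ query numbers and a string $\lambda\in\{0,1\}^H$. Consider a simulation of the bookkeeping with two changes.

- A fresh query whose number is not in $P$ is treated as a non-hit, without consulting the keys. For a fresh query whose number is in $P$, equations (3) are checked. If they fail, the simulation fails. If they hold, the query is treated as a break-in.
- At a leak, the next bit of $\lambda$ is used as the value of the gate.

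The simulation also fails if it runs out of bits or gives the learner an impossible history. It succeeds if it reaches $H$ break-ins.

If the real execution reaches $H$ break-ins, let $P$ be their query numbers and let $\lambda$ list the leaked values, padded with zeros. This is possible by Claim 2. For this choice the simulation coincides with the real execution, and so it succeeds.

For fixed $(P,\lambda)$, the simulation consults the keys only by revealing values. Conditional on its history, the keys are therefore independent and uniform subject to their revealed values. A fresh query belongs to a bank that is not lost, and it concerns two distinct unrevealed entries of non-public keys. Claim 1 depends only on the update rules, so it holds in the simulation too. Each of these keys thus has at least $3s/4$ unused values, and each check passes with conditional probability at most
$$\frac1{(3s/4)(3s/4-1)}\le\frac4{s^2}.$$
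The simulation succeeds with probability at most $(4/s^2)^H$. A union bound over $(P,\lambda)$ gives
$$\binom{\lfloor2Q_0\rfloor}H\,2^H\Big(\frac4{s^2}\Big)^H\le\Big(\frac{48Q_0}{Hs^2}\Big)^H\le2^{-H}.$$

Claims 3 and 4 show that the output is correct with probability at most $2^{-H}\le2^{-d}$. ∎

### C.3 Proof of Corollary 8

Take $d=\lfloor(cn/(r\log^4n))^{1/3}\rfloor$. For $r\le n^{1/7}$ and large $n$, we have $d\ge n^{1/4}\ge r/c$. So Thm. 7 applies and gives the displayed bound.

Parts (a) and (b) follow by comparing this bound with $n^{1+o(1)}$ and with $nr$, respectively. In (c), the lower bound is Thm. 7, and the upper bound is obtained by querying all edges, of which there are at most $nd/2$, in one round. ∎
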